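\documentclass[final]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\R}{\mathbb R}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}

\title{A short proof of a networked small-gain theorem without scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Ofir and Margaliot showed that a well-posed static linear interconnection of finitely many finite-gain $L_2$ stable sub-systems is finite-gain $L_2$ stable if its gain-weighted interconnection matrix is discrete-time diagonally stable~(DTDS), with one weight per sub-system. We prove this theorem, including vector-valued signals and bias terms, by a single chain of three inequalities. Besides the hypotheses, the proof uses only the triangle inequality and~$(a-b)^2\geq 0$. It needs no weighted norm, no induced matrix norm, and no perturbation of the gains. We also give a direct proof of their DTDS criterion for a rank one perturbation of a Schur diagonal matrix, in a form that imposes no sign condition on the perturbation.
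\end{abstract}

\begin{IEEEkeywords}
Small-gain theorem, finite-gain stability, networked systems, discrete-time diagonal stability.
\end{IEEEkeywords}

\section{Introduction}

The components of a large system are often known only through bounds on how much they amplify signals. Input-output theory turns such bounds, together with the connection pattern, into a bound for the whole system~\cite{Vidyasagar,Zames}. Ofir and Margaliot~\cite[Theorem~1]{OM} proved a result of this type for well-posed networks with static linear connections. If~$\Gamma$ collects the $L_2$ gains of the sub-systems and~$A$ is the interconnection matrix, then the network has a finite $L_2$ gain whenever~$\Gamma A$ is discrete-time diagonally stable~(DTDS), with one weight per sub-system.

We know of two earlier routes to this conclusion: (1)~\emph{scaling}, which is standard in robust control~\cite{Doyle,ElGhaoui,Safonov} and is the route taken in~\cite{OM}, where one passes to a weighted norm in which the loop gain is below one, repeats the classical small-gain argument, and passes back; and (2)~\emph{dissipativity}, where one adds up quadratic gain inequalities and then handles a quadratic form in the input and the output. The second route is due to Moylan and Hill~\cite{MoylanHill}, who obtained the same matrix condition for scalar sub-systems without bias terms (see~\cite[Proposition~2]{Saccani} for a recent use). Both routes first merge the bounds on the sub-systems into one gain inequality, and the bias terms make this merging a separate task.

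This note avoids that task. We start from the matrix condition, which is a statement about a sum of differences of squares~$a_i^2-b_i^2$. The gain bounds, exactly as given, control the differences~$a_i-b_i$. The inequality $a^2-b^2\leq 2a(a-b)$ connects the two, and one factor of the output norm then cancels. This cancellation is borrowed from the classical proof that output strict passivity implies finite gain (see, e.g.,~\cite{Sontag}), and the weighted sum over the sub-systems is as in~\cite{MoylanHill}. The theorem is not ours. Our contribution is the argument, which we have not seen elsewhere.

Section~\ref{sec:prelim} recalls the definitions. Section~\ref{sec:main} contains the proof, compares it with the earlier ones, and revisits the rank one criterion of~\cite{OM}. Section~\ref{sec:appli} records two consequences, and Section~\ref{sec:disc} closes the note.

Throughout, $\|\cdot\|$ is the Euclidean norm or the matrix norm that it induces, and~$I_k$ is the~$k\times k$ identity matrix. For symmetric matrices, $P\prec Q$ [$P\preceq Q$] means that~$Q-P$ is positive-definite [positive semi-definite], and~$\lambda_{\min}(P)$ is the smallest eigenvalue of~$P$. We write~$[r]_+:=\max\{r,0\}$ and set~$\sgn(0):=0$. For a signal~$x:[0,\infty)\to\R^k$, let
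\[
\|x\|_T:=\Big(\int_0^T \|x(t)\|^2\,\mathrm{d}t\Big)^{1/2}.
\]
The piecewise continuous signals for which this is finite for every~$T>0$ form the space~$L^k_{2,e}$.

\section{Preliminaries}\label{sec:prelim}

Only definitions are needed.

\subsection{Finite-gain stability}
An operator~$G:L^k_{2,e}\to L^k_{2,e}$ is \emph{finite-gain $L_2$ stable}, with gain~$\gamma>0$ and bias~$\beta\geq0$, if $\|G(u)\|_T\leq\gamma\|u\|_T+\beta$ for every input~$u$ and every~$T>0$.

\subsection{Discrete-time diagonal stability}
A real square matrix~$B$ is \emph{Schur} if its eigenvalues lie in the open unit disk. It is \emph{DTDS} if~$B^\top DB\prec D$ for some diagonal matrix~$D$ with positive diagonal entries (see~\cite{KB} for background).

\section{A short proof of input-to-output stability of a networked system}\label{sec:main}

The setting is that of~\cite{OM}. For~$i=1,\dots,n$, the sub-system $G_i:L^{m_i}_{2,e}\to L^{m_i}_{2,e}$ maps~$u_i$ to~$y_i$, and has gain~$\gamma_i>0$ and bias~$\beta_i\geq0$:
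\begin{equation}\label{eq:gain}
\|y_i\|_T\leq\gamma_i\|u_i\|_T+\beta_i,\qquad T>0.
\end{equation}
Stack these signals into~$u$ and~$y$, each of dimension $m:=m_1+\dots+m_n$. The network is formed by setting
\begin{equation}\label{eq:loop}
u=v+Ay,
\end{equation}
where~$A\in\R^{m\times m}$ and~$v$ is an external input. A subscript~$i$ on an $m$-dimensional signal selects its $i$th block, of dimension~$m_i$. As in~\cite{OM}, the network is assumed to be well-posed, so each~$v\in L^m_{2,e}$ determines an output~$y\in L^m_{2,e}$.

The following is~\cite[Theorem~1]{OM}, with explicit constants.

\begin{Theorem}\label{thm:main}
Consider the well-posed network~\eqref{eq:gain}--\eqref{eq:loop}. Let $\Gamma:=\diag(\gamma_1I_{m_1},\dots,\gamma_nI_{m_n})$, and assume that
\begin{equation}\label{eq:lmi}
A^\top\Gamma D\Gamma A\prec D
\end{equation}
for some $D=\diag(d_1I_{m_1},\dots,d_nI_{m_n})$ with all~$d_i>0$. Put $\lambda:=\lambda_{\min}(D-A^\top\Gamma D\Gamma A)>0$. Then for every~$v\in L^m_{2,e}$ and~$T>0$,
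\[
\|y\|_T\leq\rho\|v\|_T+\beta,
\]
where
\begin{equation}\label{eq:const}
\rho:=\frac2\lambda\sum_{i=1}^n d_i\gamma_i,\qquad
\beta:=\frac2\lambda\sum_{i=1}^n d_i\beta_i.
\end{equation}
\end{Theorem}

\begin{Remark}
The statement in~\cite{OM} asks for~$\rho,\beta>0$. Here~$\beta$ vanishes only if every~$\beta_i$ does, and it may then be replaced by any positive number.
\end{Remark}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Let~$a_i:=\|y_i\|_T$ and $b_i:=\gamma_i\|(Ay)_i\|_T$. By~\eqref{eq:gain}, \eqref{eq:loop} and the triangle inequality,
\begin{equation}\label{eq:diff}
a_i-b_i\leq\gamma_i\|v\|_T+\beta_i.
\end{equation}
Hence
\begin{align}
\lambda\|y\|_T^2
&\leq\sum_{i=1}^n d_i(a_i^2-b_i^2)\nonumber\\
&\leq 2\sum_{i=1}^n d_ia_i(a_i-b_i)\label{eq:chain}\\
&\leq 2\|y\|_T\sum_{i=1}^n d_i(\gamma_i\|v\|_T+\beta_i).\nonumber
\end{align}
The first line is $\lambda y^\top y\leq y^\top Dy-(\Gamma Ay)^\top D(\Gamma Ay)$ integrated over~$[0,T]$. The second is~$(a_i-b_i)^2\geq0$. The third uses~\eqref{eq:diff} with~$a_i\geq0$, and then~$a_i\leq\|y\|_T$. If~$\|y\|_T=0$ there is nothing to prove. Otherwise, divide by~$\lambda\|y\|_T$.
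\end{IEEEproof}

\begin{Remark}[Comparison with earlier proofs]
The simplest earlier argument that we know of is the scaling proof in the following streamlined form. Introduce the weighted norm $N(x):=\|D^{1/2}x\|_T$, and then:
\begin{enumerate}
\item convert~\eqref{eq:lmi} into the induced norm bound $\kappa:=\|D^{1/2}\Gamma AD^{-1/2}\|<1$;
\item merge the bounds~\eqref{eq:gain}, by Minkowski's inequality in~$\R^n$, into $N(y)\leq N(\Gamma u)+(\sum_i d_i\beta_i^2)^{1/2}$;
\item apply the triangle inequality for signals to~\eqref{eq:loop};
\item bound~$N(\Gamma Ay)$ by~$\kappa N(y)$, and absorb this term in the left-hand side;
\item return from~$N$ to~$\|\cdot\|_T$ on both sides.
\end{enumerate}
The proof in~\cite{OM} is longer than this. It carries out step~2) by squaring~\eqref{eq:gain}, which creates the cross term~$2\gamma_i\beta_i\|u_i\|_T$. That term is absorbed by enlarging the gains, and a continuity argument shows that step~1) survives the enlargement. The dissipativity route meets the same cross term when it puts~\eqref{eq:gain} in quadratic form.

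The proof above keeps step~3). It uses~\eqref{eq:lmi} as it stands, and replaces step~2) by the non-negativity of one square. Since neither a loop gain nor a second norm is introduced, steps~1), 4) and~5) do not arise.
\end{Remark}

\begin{Remark}\label{rem:signals}
The proof applies to any signals~$u,v,y\in L^m_{2,e}$ that satisfy~\eqref{eq:gain} and~\eqref{eq:loop}, whether or not they are produced by operators. With sums in place of integrals, it also covers discrete time.
\end{Remark}

The constants in~\eqref{eq:const} can be larger than those found by scaling. The next example shows this, and also shows that the factor~$2$ in~$\rho$ cannot be lowered.

\begin{Example}
Let~$n=m=1$, $y=u$, and~$u=v+\alpha y$ with $0<\alpha<1$. The gain from~$v$ to~$y$ is~$1/(1-\alpha)$, and scaling gives exactly this value. Taking~$\gamma_1=d_1=1$ in~\eqref{eq:const} gives $\rho=2/(1-\alpha^2)$. The ratio of~$\rho$ to the true gain is $2/(1+\alpha)$, which tends to one as~$\alpha\to1$.
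\end{Example}

\subsection{Rank one connections}

The second theorem of~\cite{OM} decides whether a Schur diagonal matrix plus a rank one matrix is~DTDS. Its proof passes through a bilinear transformation, the Sherman--Morrison formula, and a continuous-time criterion of Simpson-Porco and Monshizadeh~\cite{SPM}. The following version can be proved without any of these. It is independent of Theorem~\ref{thm:main}.

\begin{Theorem}\label{thm:rank1}
Let~$B=\Delta+pq^\top$, where~$p,q\in\R^n$ and $\Delta=\diag(\delta_1,\dots,\delta_n)$ with all~$\delta_i\in(-1,1)$. Put~$w_i:=p_iq_i$, and let~$\sigma_i:=1$ if~$w_i\geq0$ and~$\sigma_i:=-1$ otherwise. Then~$B$ is DTDS iff
\begin{equation}\label{eq:theta}
\theta:=\sum_{i=1}^n\frac{|w_i|}{1-\sigma_i\delta_i}<1.
\end{equation}
\end{Theorem}

See the Appendix for the proof. For~$\Delta=0$, condition~\eqref{eq:theta} reads $\sum_i|p_iq_i|<1$, which is~\cite[Corollary~1]{OM}.

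\begin{Remark}
In~\cite[Theorem~2]{OM} it is also assumed that~$q$ has non-negative entries and that~$B$ is Schur. The criterion there is
\begin{equation}\label{eq:om}
\sum_{i=1}^n\frac{[-2w_i/\eta]_+}{1-\delta_i^2}<1,
\qquad \eta:=1-\sum_{i=1}^n\frac{w_i}{1-\delta_i}.
\end{equation}
To recover it, note that $\eta=\det(I_n-B)/\det(I_n-\Delta)$, which is positive when~$B$ is Schur. Multiplying by~$\eta$ turns~\eqref{eq:om} into
\[
\sum_{i=1}^n\Big(\frac{w_i}{1-\delta_i}+\frac{2[-w_i]_+}{1-\delta_i^2}\Big)<1.
\]
The $i$th summand equals~$w_i/(1-\delta_i)$ if~$w_i\geq0$, and $|w_i|/(1+\delta_i)$ otherwise. This is~\eqref{eq:theta}.
\end{Remark}

\section{Applications}\label{sec:appli}

Since~\eqref{eq:const} gives zero bias when the sub-systems have none, the incremental variant noted in~\cite{OM} follows with the same~$\rho$.

\begin{Corollary}
In addition to the hypotheses of Theorem~\ref{thm:main}, assume that
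\[
\|G_i(u_i)-G_i(\tilde u_i)\|_T\leq\gamma_i\|u_i-\tilde u_i\|_T
\]
for all~$i$, all inputs~$u_i,\tilde u_i$, and all~$T>0$. Then the outputs~$y,\tilde y$ produced by any~$v,\tilde v\in L^m_{2,e}$ satisfy $\|y-\tilde y\|_T\leq\rho\|v-\tilde v\|_T$ for all~$T>0$.
\end{Corollary}

\begin{IEEEproof}
The signals~$u-\tilde u$, $v-\tilde v$ and~$y-\tilde y$ satisfy~\eqref{eq:gain} and~\eqref{eq:loop} with every~$\beta_i=0$, so Remark~\ref{rem:signals} applies.
\end{IEEEproof}

Together, the two theorems give a scalar test for networks in which one combination of the outputs is broadcast to all the sub-systems.

\begin{Corollary}
Consider a well-posed network of scalar sub-systems that satisfy~\eqref{eq:gain} and are connected by
\[
u_i=v_i+s_iy_i+k_i\,g^\top y,
\]
where~$s,k,g\in\R^n$ have entries of any sign. If~$\gamma_i|s_i|<1$ for all~$i$, and
\[
\sum_{i=1}^n\frac{\gamma_i|k_ig_i|}{1-\gamma_is_i\sgn(k_ig_i)}<1,
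\]
then the network is finite-gain $L_2$ stable.
\end{Corollary}

\begin{IEEEproof}
Theorem~\ref{thm:rank1}, with~$\delta_i=\gamma_is_i$, $p=\Gamma k$ and~$q=g$, shows that~$\Gamma A$ is~DTDS. As every~$m_i=1$, this is~\eqref{eq:lmi}, and Theorem~\ref{thm:main} applies.
\end{IEEEproof}

\section{Discussion}\label{sec:disc}

The networked small-gain theorem of~\cite{OM} combines a quadratic hypothesis on the network with affine hypotheses on the sub-systems. Earlier proofs reconcile the two by changing the norm or by squaring the affine bounds. The chain~\eqref{eq:chain} instead bounds each difference of squares by a multiple of the difference itself, so the external input and the biases are handled together in one step. The price is that the constants need not be the best available. Since~\eqref{eq:const} is explicit in the weights, a natural question is how close~$\rho$ comes to the worst-case gain of the network once the weights are optimized.

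\section*{Appendix: Proof of Theorem~\ref{thm:rank1}}

Let~$e_i:=1-\sigma_i\delta_i>0$ and $\Sigma:=\diag(\sigma_1,\dots,\sigma_n)$.

Assume first that~$\theta\geq1$, and define~$x\in\R^n$ by $x_i:=\sigma_ip_i/e_i$. Then~$q^\top x=\theta$, so~$x\neq0$, and
\[
\sigma_i(Bx)_i=\sigma_i\delta_ix_i+\theta\sigma_ip_i=\big(1+(\theta-1)e_i\big)x_i.
\]
Thus~$|(Bx)_i|\geq|x_i|$ for all~$i$. It follows that $x^\top B^\top DBx\geq x^\top Dx$ for every positive diagonal~$D$, so~$B$ is not~DTDS.

Assume now that~$\theta<1$. We use the weights~$|q_i|/|p_i|$, which appear in the continuous-time setting in~\cite{SPM}, modified to allow zero entries. For~$\varepsilon>0$, let~$D_\varepsilon$ be the diagonal matrix with entries $(|q_i|+\varepsilon)/(|p_i|+\varepsilon)$, and let $h_i:=\sgn(q_i)\sqrt{|w_i|}$. As~$\varepsilon\to0$,
\[
D_\varepsilon^{1/2}p\to\Sigma h,\qquad D_\varepsilon^{-1/2}q\to h.
\]
(If~$w_i=0$, the $i$th entries of both vectors tend to zero.) Therefore
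\[
D_\varepsilon^{1/2}BD_\varepsilon^{-1/2}\to\Delta+\Sigma hh^\top=\Sigma S,
\]
where~$S:=\Sigma\Delta+hh^\top$ is symmetric. For~$x\neq0$, the Cauchy--Schwarz inequality gives
\[
(h^\top x)^2\leq\theta\sum_{i=1}^n e_ix_i^2<x^\top(I_n-\Sigma\Delta)x.
\]
Hence $-I_n\prec\Sigma\Delta\preceq S\prec I_n$, and so $\|\Sigma S\|=\|S\|<1$. For small~$\varepsilon$ we then have $\|D_\varepsilon^{1/2}Bx\|<\|D_\varepsilon^{1/2}x\|$ for all~$x\neq0$, that is, $B^\top D_\varepsilon B\prec D_\varepsilon$.~\hfill$\square$

\end{document}
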